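\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\err}{\mathcal{E}^{\mathrm{WS}}}

\title{A Simpler Analysis of Weighted Sampling\\ and Quantile Summary for GBDT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Distributed training of gradient boosting decision trees (GBDT) saves communication by working with samples and summaries of the data. Huang and Yi proved two theorems on this approach, one for weighted sampling and one for a weighted quantile protocol on a tree. We give a simpler, self-contained proof of each. The first theorem follows from a deterministic inequality in which the sample enters only through its size. This also gives a smaller bound, valid for all splits at once. The second follows from an identity that writes the rank error as the difference of two identically distributed sums of independent uniform variables, so no martingale is needed.
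\end{abstract}

\section{Introduction}

A GBDT model \cite{friedman} is trained by repeatedly proposing candidate splits and comparing their gains. When the data is spread over many machines, both steps require communication. Huang and Yi \cite{huangyi} reduce it by estimating gains from a weighted sample and by taking candidates from a randomized quantile summary.

Their paper has one theorem for each method. The proof of the first applies Hoeffding's inequality to each side of a split, expands the resulting squares, and takes a union bound. The proof of the second computes the distribution of the rounding error at a machine, arranges these dependent errors into a martingale, and applies the Azuma--Hoeffding inequality. We reprove both theorems, with the algorithms and their parameters unchanged. The only probability inequalities we quote are those of Markov and Cauchy--Schwarz.

\begin{itemize}
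\item For weighted sampling, we factor a difference of squares. One factor is an average of bounded errors, and the other is controlled by the sample size. Neither unbiasedness nor concentration of the estimated gradient sums is needed.
\item For the quantile protocol, we observe that the error made by a machine equals a rotated copy of its random offset minus the offset itself. The rotated offsets are again independent and uniform. Both the accuracy and the communication cost follow from this fact.
\end{itemize}

Logarithms are natural. As usual, $\delta \le 1/2$ is understood when $\log(1/\delta)$ appears inside $O(\cdot)$. Our explicit bounds hold for all $0<\delta<1$.

\section{Related Work}

For sampling, the closest analysis is that of \cite{huangyi}, which takes its error measure from GOSS \cite{lightgbm}. The sampling rule is known in network measurement as threshold sampling \cite{dlt}, where it is standard that a small item is either dropped or raised to the threshold. Ibragimov and Gusev \cite{mvs} study a related rule through a first-order approximation of the mean squared error. Shi {\em et al.\/} \cite{shi} bound the gain error caused by stochastically rounded gradients. Like \cite{huangyi}, they use concentration on each side of a fixed split.

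For quantiles, the summary of \cite{huangyi} is a form of systematic sampling \cite{madow}. Earlier randomized constructions include \cite{sensor,mergeable,kll}. The similar problem of stochastic rounding along a summation tree is commonly analyzed with martingales or variance bounds \cite{hallman,survey}. We borrow instead from subtractive dithering, where it is classical that a uniformly shifted grid gives a uniform rounding error independent of the input \cite{schuchman,gray}. Our contribution is to apply this fact to the whole tree at once. The summation of local errors and the level-by-level counting follow \cite{huangyi}, and both of our tail bounds use the standard exponential moment method.

\section{Weighted Sampling}

Let $\cO=\{1,\ldots,n\}$ index the instances at a node of the decision tree. Instance $i$ has feature value $x_i$ and gradient $g_i$, and we assume $W=\sum_i |g_i|>0$. A split point $v$ has the two sides $\cO^L(v)=\{i : x_i<v\}$ and $\cO^R(v)=\{i : x_i>v\}$.

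\begin{definition}
\cite{lightgbm,huangyi} The variance gain of $v$ is
\[
V(v)=\frac1n \sum_{\cQ\in\{\cO^L(v),\,\cO^R(v)\}} \frac{1}{|\cQ|}\Big(\sum_{i\in\cQ} g_i\Big)^2,
\]
where an empty side contributes zero.
\end{definition}

Given $s>0$, the sample $\cS$ contains each $i$ independently with probability $p_i=\min(1,s|g_i|/W)$. Set $\hat g_i=g_i/p_i$ for $i\in\cS$ and $\hat g_i=0$ otherwise. The estimate $\tilde V^{\mathrm{WS}}(v)$ is $V(v)$ with every $g_i$ replaced by $\hat g_i$, and its error is $\err(v)=|\tilde V^{\mathrm{WS}}(v)-V(v)|$.

\begin{theorem}\label{thm:sampling}
Let $L=\log(1/\delta)$. With probability at least $1-\delta$, all split points $v$ simultaneously satisfy
\[
\err(v)\le \frac{W^2}{ns}\Big(4+\frac{L}{s}\Big).
\]
\end{theorem}

\begin{proof}
Let $\tau=W/s$, and let $\xi_i$ be the indicator of $i\in\cS$. If $|g_i|\ge\tau$ then $\hat g_i=g_i$, and otherwise $\hat g_i=\tau\xi_i\operatorname{sgn}(g_i)$. In both cases
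\[
|\hat g_i-g_i|\le\tau, \qquad |\hat g_i+g_i|\le 2|g_i|+\tau\xi_i .
\]
So for every nonempty $\cQ\subseteq\cO$,
\[
\frac{\big|(\sum_{\cQ}\hat g_i)^2-(\sum_{\cQ} g_i)^2\big|}{|\cQ|}
=\frac{\big|\sum_{\cQ}(\hat g_i-g_i)\big|}{|\cQ|}\cdot\Big|\sum_{\cQ}(\hat g_i+g_i)\Big|
\le \tau\sum_{\cQ}\big(2|g_i|+\tau\xi_i\big).
\]
The two sides of a split are disjoint. Adding their bounds gives, for every outcome of the sampling and every $v$,
\begin{equation}\label{eq:deterministic}
\err(v)\le\frac{\tau(2W+\tau|\cS|)}{n}=\frac{W^2}{ns}\Big(2+\frac{|\cS|}{s}\Big).
\end{equation}
For any fixed $u>0$ we have $\E[(1+u)^{|\cS|}]=\prod_i(1+up_i)\le e^{us}$. By Markov's inequality, with probability at least $1-\delta$,
\begin{equation}\label{eq:size}
|\cS|\le\frac{us+L}{\log(1+u)}.
\end{equation}
Taking $u=2$ gives $|\cS|\le 2s+L$, which we substitute in \eqref{eq:deterministic}.
\end{proof}

\noindent\textbf{Remark 1}. The bound derived in the proof of \cite[Theorem 1]{huangyi}, for one fixed split, is
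\[
\frac{W^2}{ns}\Big(4\sqrt{\log(4/\delta)}+\frac{2\log(4/\delta)}{s}\Big).
\]
The bound in Theorem~\ref{thm:sampling} is smaller for every $s$ and $\delta$. Since the event \eqref{eq:size} does not involve the split, our bound also covers all features at once, and in particular the split that is chosen after seeing the sample.

\medskip
\noindent\textbf{Remark 2}. The statement in \cite{huangyi} drops the second term and reads $\err(v)=O(W^2\sqrt L/(ns))$. Their calculation gives this form for $L=O(s^2)$, and so does Theorem~\ref{thm:sampling}. With an absolute constant, some restriction on $L$ is necessary, and our proof covers the entire valid range. To see this, let $s\ge1$ and $K=\sqrt L/(s\log(1+s))$.

If $L\ge s^2$, then \eqref{eq:size} with $u=s$ gives $|\cS|/s\le 2K\sqrt L$. By \eqref{eq:deterministic}, the one-term form therefore holds whenever $K=O(1)$.

If instead $K\to\infty$, take $n=\lfloor L/\log L\rfloor$, all $g_i=1$, and a split point different from every $x_i$. Since $\log L\le 2\log K+4\log(1+s)$, we have
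\[
\frac{n}{s\sqrt L}\sim\frac{K\log(1+s)}{\log L}\to\infty .
\]
All instances are sampled with probability $(s/n)^n\ge n^{-n}>\delta$. The error is then $(n/s)^2-1$, and its ratio to $W^2\sqrt L/(ns)=n\sqrt L/s$ tends to infinity. So the one-term form is false in this regime.

\section{Weighted Quantile Summary}

A weighted dataset $\cD$ is a finite collection of pairs $(v_i,w_i)$ with $w_i>0$. The rank of a value $v$ is $r_{\cD}(v)=\sum_{i:v_i<v}w_i$, and the total weight is $w_{\cD}=r_{\cD}(+\infty)$. Pairs with equal values are combined by adding their weights, so ranks add under unions. A summary $\cT$ is another weighted dataset. Its answer to a query $v$ is $\varepsilon$-approximate if $|r_{\cT}(v)-r_{\cD}(v)|\le\varepsilon w_{\cD}$.

\subsection{Basic Summary}

The \emph{bucketizer} \cite{huangyi} of $\cD$ with step size $t$ is built as follows. Lay out the items in increasing order of value along $[0,w_{\cD})$, so that $v_i$ occupies the interval $[r_{\cD}(v_i),r_{\cD}(v_i)+w_i)$. Draw an offset $b$ uniformly from $[0,t)$. Give each item weight $t$ for every point of the grid $b+t\mathbb Z$ in its interval, and discard the items that receive nothing. (The convention at the endpoints matters only with probability zero.)

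\begin{lemma}\label{lem:offset}
Let $\cT$ be the bucketizer of $\cD$ with step size $t$ and offset $b$. For every $v$, including $v=+\infty$,
\[
r_{\cT}(v)-r_{\cD}(v)=b'-b, \qquad\text{where } b'=(b-r_{\cD}(v))\bmod t .
\]
\end{lemma}

\begin{proof}
If $m$ grid points lie in $[0,r_{\cD}(v))$, then $r_{\cT}(v)=mt$. The first grid point at or after $r_{\cD}(v)$ equals both $b+mt$ and $r_{\cD}(v)+b'$.
\end{proof}

\subsection{Tree Shape All-Reduce Model}

The dataset $\cD=\cD_1\cup\cdots\cup\cD_k$ is held by the $k\ge2$ nodes of a binary tree. The level of a node is its height, so leaves have level $0$. As in the analysis of \cite{huangyi}, the tree is balanced, in the sense that level $h$ has at most $k/2^h$ nodes. Every complete binary tree has this property. Also as there, cost is measured by the expected number of items in the summaries sent up the tree, either in total or by an individual node.

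\medskip
\noindent\textbf{The protocol} \cite{huangyi}. Let
\[
t=\frac{\varepsilon w_{\cD}}{\sqrt{2k\log k\log(2/\delta)}} .
\]
A node $j$ at level $h$ forms the union $\tilde\cD_j$ of $\cD_j$ and the summaries received from its children. It computes the bucketizer $\cT_j$ of $\tilde\cD_j$, using step size $t_j=2^{h/2}t$ and an independent offset $b_j$, and passes $\cT_j$ upward. The output $\cT$ is the summary computed by the root.

\begin{theorem}\label{thm:tree}
For each fixed query $v$, the answer of $\cT$ is $\varepsilon$-approximate with probability at least $1-\delta$. The expected total cost is $O(\sqrt{k\log k\log(1/\delta)}/\varepsilon)$. If $w_{\cD_j}=w_{\cD}/k$ for all $j$, the expected cost of each node is $O(\sqrt{\log k\log(1/\delta)}/\varepsilon)$.
\end{theorem}

\begin{proof}
Fix $v$, possibly $+\infty$, and let $b_j'=(b_j-r_{\tilde\cD_j}(v))\bmod t_j$. Sum Lemma~\ref{lem:offset} over the set $A_j$ of nodes in the subtree of $j$. The ranks in the intermediate summaries cancel, leaving
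\begin{equation}\label{eq:identity}
r_{\cT_j}(v)-\sum_{i\in A_j}r_{\cD_i}(v)=\sum_{i\in A_j}b_i'-\sum_{i\in A_j}b_i .
\end{equation}
The vectors $(b_1',\ldots,b_k')$ and $(b_1,\ldots,b_k)$ have the same distribution. Indeed, number children before their parents. Fixing $b_1,\ldots,b_{j-1}$ fixes both $\tilde\cD_j$ and $b_1',\ldots,b_{j-1}'$. Then $b_j'$ is a fixed rotation of $b_j$ modulo $t_j$, so it is uniform on $[0,t_j)$ whatever values were fixed.

\emph{Accuracy.} At the root, \eqref{eq:identity} says that $r_{\cT}(v)-r_{\cD}(v)=B'-B$, where $B=\sum_j b_j$ and $B'=\sum_j b_j'$ are identically distributed. They may depend on each other, so we separate them by Cauchy--Schwarz. For $\lambda\ne0$, with $\sigma^2=\sum_j t_j^2$,
\[
\E\big[e^{\lambda(B'-B)}\big]
\le\sqrt{\E[e^{2\lambda B}]\,\E[e^{-2\lambda B}]}
=\prod_{j=1}^k\frac{\sinh(\lambda t_j)}{\lambda t_j}
\le e^{\lambda^2\sigma^2/6}.
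\]
The equality uses $\E[e^{\pm2\lambda b_j}]=e^{\pm\lambda t_j}\sinh(\lambda t_j)/(\lambda t_j)$. The last step compares power series, using $(2m+1)!\ge6^m m!$. There are at most $1+\log_2k\le3\log k$ levels, and each contributes at most $kt^2$ to $\sigma^2$. Markov's inequality with $\lambda=\pm3\varepsilon w_{\cD}/\sigma^2$ now gives
\[
\Prob\big(|B'-B|>\varepsilon w_{\cD}\big)
\le2\exp\Big(-\frac{3(\varepsilon w_{\cD})^2}{2\sigma^2}\Big)
\le2\exp\Big(-\frac{(\varepsilon w_{\cD})^2}{2kt^2\log k}\Big)=\delta .
\]

\emph{Cost.} The right side of \eqref{eq:identity} has mean zero, and every item of $\cT_j$ weighs at least $t_j$. Taking $v=+\infty$ therefore gives
\[
\E|\cT_j|\le\frac{\E[w_{\cT_j}]}{t_j}=\frac1{t_j}\sum_{i\in A_j}w_{\cD_i}.
\]
Subtrees rooted at the same level are disjoint, so
\[
\sum_{j=1}^k\E|\cT_j|\le\sum_{h\ge0}\frac{w_{\cD}}{2^{h/2}t}
\le\frac{4\sqrt{2k\log k\log(2/\delta)}}{\varepsilon}.
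\]
Finally, a node $j$ at level $h$ has $|A_j|<2^{h+1}$ and $2^h\le k$. If all local weights equal $w_{\cD}/k$, then
\[
\E|\cT_j|\le\frac{2^{h+1}w_{\cD}/k}{2^{h/2}t}\le\frac{2w_{\cD}}{t\sqrt k}
=\frac{2\sqrt{2\log k\log(2/\delta)}}{\varepsilon}. \qedhere
\]
\end{proof}

\end{document}
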